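\documentclass[10pt,pra,onecolumn]{revtex4-2}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{How Many Auxiliary Variables Does Strongly Regular Graph Construction Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Apart from three degenerate families, the labeled strongly regular graphs with given parameters are known not to be the ground states of any quadratic function of the edge variables. An exact QUBO formulation therefore needs at least one auxiliary variable, while the known formulation on $N$ vertices uses $\Theta(N^3)$. We prove that at least $N/8$ are needed in every non-degenerate case, whatever the coefficients, and that this bound is optimal up to a factor $O(\log^2N)$. For primitive graphs of degree $k<N/2$ the bound rises to $\Omega(N\log N/\log(N/k))$, and for Paley parameters to $(1/4-o(1))N\log_2N$. The bounds for primitive graphs persist when a bounded number of rows of the adjacency matrix is fixed in advance. If the couplings between edge variables are invariant under relabeling, $\Omega(k^2/\log^2N)$ auxiliary variables are needed. Conversely, $N^{\omega+o(1)}$ always suffice, where $\omega$ is the exponent of matrix multiplication. Without auxiliary variables, every primitive parameter set other than that of the pentagon requires degree four.
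\end{abstract}

\maketitle

\section{Introduction}

Quadratic unconstrained binary optimization, or QUBO, is the common input format of quantum annealers and of many classical heuristics \cite{lucas}. Constraints of higher degree are brought into this format with auxiliary variables, and their number often decides whether an instance fits on a solver. It is therefore natural to ask how many of them a problem requires.

Strongly regular graphs, or SRGs, are a demanding test case. A graph on $N$ vertices is strongly regular with parameters $(N,k,\lambda,\mu)$ when its adjacency matrix satisfies
\begin{equation}\label{eq:srg}
A^2=kI+\lambda A+\mu(J-I-A),
\end{equation}
with $J$ the all-ones matrix. It is \emph{primitive} when both it and its complement are connected. The imprimitive SRGs are the disjoint unions of equal cliques and their complements \cite{bh}.

Osorio, Andagana, Gonz\'alez, Czartowski and Goyeneche \cite{osorio} proved that a quadratic in the edge variables can have exactly the labeled SRGs as its minimizers only if every $k$-regular graph on $N$ vertices is such an SRG. This happens for the perfect matchings, the cocktail-party graphs and the pentagon, which we call the \emph{degenerate families}. They also gave an exact formulation with $\Theta(N^3)$ auxiliary variables. Their proof averages the energy over all relabelings. It does not apply once a single auxiliary variable is present, because relabelings have no prescribed action on it. Nor does it apply after rows of $A$ have been fixed to break the symmetry, a setting which they examined by computer for two graphs, with opposite outcomes.

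Could a handful of auxiliary variables remove the obstruction? We show that they cannot. Outside the degenerate families the number $m$ of auxiliary variables satisfies $m\ge N/8$, and for primitive graphs with $k<N/2$ it satisfies
\begin{equation}\label{eq:main}
m=\Omega\!\left(\frac{N\log N}{\log (N/k)}\right).
\end{equation}
Nothing is assumed about the size of the coefficients, their symmetry, or the meaning of the auxiliary variables. For Paley parameters the auxiliary register must be at least about a quarter as long as a description of an entire vertex labeling. Equation~\eqref{eq:main} survives the fixing of any bounded number of rows, which settles the symmetry-broken question for all large primitive graphs. For formulations whose edge--edge couplings are invariant, we obtain a bound that is almost quadratic on dense graphs. We also reduce the cubic upper bound.

Earlier work on quadratization bounds the number of auxiliary variables needed to reproduce \emph{all values} of a given function \cite{anthony,boros}. Those lower bounds do not apply when only the minimizers are prescribed. The closest work in our setting is by Friedl, Geg\H{o}, Kab\'odi and Nemkin \cite{friedl}. They proved a recombination lemma for ground states, and deduced linear lower bounds for several gates and for permutations written in binary. Their lemma is our starting point. Our contribution is to turn it into a count of Gram matrices attached to an arbitrary SRG, and to show from the parameters alone that this count is exponential, and superexponential in the dense primitive case.

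Section~\ref{sec:linear} proves the linear bound, and Sec.~\ref{sec:primitive} proves Eq.~\eqref{eq:main}. Section~\ref{sec:invariant} treats invariant couplings, Sec.~\ref{sec:upper} gives the constructions, and Sec.~\ref{sec:discussion} describes what remains open. Appendix~\ref{app:degree} determines the degree needed when no auxiliary variable is allowed.

\section{The SRG problem needs linearly many auxiliary variables}
\label{sec:linear}

\subsection{Encodings and recombination of ground states}

A graph on $V=\{0,\dots,N-1\}$ is described by binary edge variables $x_{u,v}=x_{v,u}$, with $x_{v,v}=0$. We write $c_{u,v}$ for the number of common neighbors of $u$ and $v$. Let $S$ be the set of labeled SRGs with parameters $(N,k,\lambda,\mu)$. Throughout, $S\neq\emptyset$ and $0<k<N-1$, and logarithms are binary.

Let $f(x,y)$ be a real multilinear polynomial of degree at most two in the edge variables and in $m$ auxiliary variables $y\in\{0,1\}^m$. Denote by $\mathcal P(f)$ the set of graphs $x$ for which some $(x,y)$ is a global minimizer. Such a $y$ is a \emph{witness} for $x$. We call $f$ an \emph{exact encoding} if $\mathcal P(f)=S$. For the degenerate families the regularity penalty
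\begin{equation}
H_{\rm gen}=\sum_v\Big(\sum_u x_{u,v}-k\Big)^2
\end{equation}
is an exact encoding with $m=0$ \cite{osorio}.

Replacing each edge variable $x_{u,v}$ by $1-x_{u,v}$ turns an encoding into one for the complementary parameters. We therefore assume from now on that $k\le(N-1)/2$. Set $s=(N-1-k)/k\ge1$. The standard relation $k(k-1-\lambda)=\mu(N-1-k)$ then reads
\begin{equation}\label{eq:param}
\mu s=k-1-\lambda .
\end{equation}

The following is Lemma~5.1 of Ref.~\cite{friedl}, restated as a coloring. We include its proof for completeness. A bar denotes bitwise complementation.

\begin{lemma}[Friedl, Geg\H{o}, Kab\'odi and Nemkin]\label{lem:recombine}
Split the edge variables into two blocks $(p,z)$. Suppose that $(p_i,z_i)$ and $(\bar p_i,z_i)$ lie in $\mathcal P(f)$ for every $i$ in an index set. Then the indices can be colored with $2^m$ colors so that $(p_j,z_i)\in\mathcal P(f)$ whenever $i$ and $j$ have the same color.
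\end{lemma}

\begin{proof}
Normalize $\min f=0$. Choose witnesses for $(p_i,z_i)$ and $(\bar p_i,z_i)$, and color $i$ by the set of positions where they differ. For a fixed color, let $\alpha$ consist of $p$ and the auxiliary variables in that set, and let $\beta$ consist of all other variables. Mixed monomials cancel in $f(\alpha,\beta)+f(\bar\alpha,\beta)$, so this nonnegative function has the form $g_1(\alpha)+g_2(\beta)$. It vanishes at $(\alpha_i,\beta_i)$ and $(\alpha_j,\beta_j)$. Its values at $(\alpha_j,\beta_i)$ and $(\alpha_i,\beta_j)$ therefore sum to zero, and $f(\alpha_j,\beta_i)=0$.
\end{proof}

\subsection{From recombination to Gram matrices}

We shall use less than exactness. Call $f$ an \emph{$\ell$-cell encoding} if $\mathcal P(f)\subseteq S$ and there are a graph $G\in S$ and a partition of $V$ into at most $\ell$ cells such that $\mathcal P(f)$ contains every relabeling of $G$ that maps each cell to itself. An exact encoding is a $1$-cell encoding.

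Given such $f$ and $G$, choose disjoint pairs $\{a_j,b_j\}$, $1\le j\le t$, each inside a cell. Let $B$ be their union and $W=V\setminus B$. Using the adjacency of $G$, attach to each vertex $v$ the vectors
\begin{equation}
\phi(v)=(x_{v,a_j}+x_{v,b_j})_{j\le t},\qquad
\delta(v)=(x_{v,a_j}-x_{v,b_j})_{j\le t}.
\end{equation}
A permutation $\sigma$ of $W$ is \emph{admissible} if it preserves the cell and the vector $\phi$ of every vertex.

\begin{lemma}\label{lem:gram}
As $\sigma$ ranges over the admissible permutations, the Gram matrix $\big(\delta(\sigma u)\cdot\delta(\sigma v)\big)_{u,v\in W}$ takes at most $2^m$ values.
\end{lemma}

\begin{proof}
Extend $\sigma$ by the identity on $B$, and let $G_\sigma$ have entries $x_{\sigma u,\sigma v}$. On $W$ its vectors are $\phi$ and $\delta\circ\sigma$, and inside $B$ it agrees with $G$.

Exchange $a_j$ with $b_j$ for all $j$ simultaneously. This flips the variables $x_{v,a_j}$ and $x_{v,b_j}$ with $v\in W$ and $\phi_j(v)=1$, together with a fixed set of variables inside $B$, and changes nothing else. The flipped block $p$ is thus \emph{the same for every admissible $\sigma$}. Both $G_\sigma$ and its image lie in $\mathcal P(f)$, so Lemma~\ref{lem:recombine} applies.

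Let $\sigma$ and $\sigma'$ have the same color. The recombined graph lies in $S$, agrees with $G_\sigma$ inside $W$, and has vectors $\phi$ and $\delta\circ\sigma'$. By Eq.~\eqref{eq:srg}, it has the same value of $(A^2)_{u,v}$ as $G_\sigma$ for all $u,v\in W$, including $u=v$. Walks through $W$ contribute equally in both graphs, hence so do walks through $B$. In any graph the latter contribution is
\begin{equation}
\sum_j\big(x_{u,a_j}x_{v,a_j}+x_{u,b_j}x_{v,b_j}\big)=\tfrac12\big[\phi(u)\cdot\phi(v)+\delta(u)\cdot\delta(v)\big].
\end{equation}
Thus $\delta\circ\sigma$ and $\delta\circ\sigma'$ have the same Gram matrix.
\end{proof}

Call $v\in W$ a \emph{private neighbor} of $a\in B$ if $a$ is its only neighbor in $B$.

\begin{corollary}\label{cor:private}
Suppose that for each $j$ some cell contains $r\ge1$ private neighbors of $a_j$ and $r$ private neighbors of $b_j$. Then
\begin{equation}\label{eq:private}
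m\ \ge\ t\log\Big[\tfrac12\tbinom{2r}{r}\Big]\ \ge\ t(r-1)\log3 .
\end{equation}
\end{corollary}

\begin{proof}
These $2r$ vertices may be permuted freely, independently for each $j$. The inner product of two of their vectors $\delta$ is $1$ if they have the same neighbor in $B$, and $-1$ otherwise. The Gram matrix therefore records an unordered bisection of each of the $t$ sets. The number $\frac12\binom{2r}{r}$ of bisections equals $1$ at $r=1$ and grows by a factor $(4r-2)/r\ge3$ from $r-1$ to $r$.
\end{proof}

\subsection{The linear bound}

For distinct vertices $a,b$, let $r_{a,b}$ count the vertices other than $a,b$ that are adjacent to $a$ but not to $b$. It equals $k-1-\lambda$ or $k-\mu$, and $r_{a,b}=r_{b,a}$. Counting from the third vertex gives $\sum_{a\ne b}r_{a,b}=Nk(N-1-k)$. The mean over ordered pairs is therefore
\begin{equation}\label{eq:mean}
\bar r=\frac{ks}{s+1}=\frac{(N-1)s}{(s+1)^2}\ \ge\ \frac k2 .
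\end{equation}

If $\mu\ge1$, then $s\le k-1$ by Eq.~\eqref{eq:param}. Any set of at most $s$ vertices, together with its neighbors, then covers at most $s(k+1)<N$ vertices. A greedy choice thus gives an independent set of any size $n\le s+1$. Each of its members has at least
\begin{equation}\label{eq:indep}
k-(n-1)\mu\ \ge\ 1+(k-1)\,\frac{s+1-n}{s}
\end{equation}
neighbors that are adjacent to no other member.

\begin{theorem}\label{thm:linear}
Outside the three degenerate families, every exact encoding has $m\ge N/8$ auxiliary variables.
\end{theorem}

\begin{proof}
We have $k\ge2$ and $(N,k)\ne(5,2)$. We apply Corollary~\ref{cor:private} in three cases.

If $\mu=0$, then $G$ consists of $q=N/(k+1)\ge2$ cliques. Choose $t=\lfloor q/2\rfloor\ge q/3$ pairs with all $2t$ vertices in different cliques. Then $r=k$, and $m\ge\frac q3(k-1)\log3\ge\frac N9\log3>N/8$.

If $s\le3$, take a single pair with $r=r_{a,b}\ge\bar r$. By Eq.~\eqref{eq:mean}, $\bar r\ge1$, with equality only for $k=2$ and $s=1$, which is the pentagon. Hence $r\ge2$. The same equation gives $N\le1+16r/3$, so
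\[
\frac mN\ge\frac{(r-1)\log3}{1+16r/3}\ge\frac{3\log 3}{35}>\frac18 .
\]

Finally let $\mu\ge1$ and $s>3$, so that $k\ge4$ and $N\ge17$. Let $t$ be an integer nearest to $(s+1)/4$, and pair up an independent set of size $2t\le s+1$. Then
\[
t(s+1-2t)\ge\frac{(s+1)^2}8-\frac12\ge\frac{s(s+1)}8 .
\]
Equations~\eqref{eq:private} and \eqref{eq:indep} give
\[
m\ge\frac{\log 3}8(k-1)(s+1)=\frac{\log3}{8}\cdot\frac{k-1}{k}\,(N-1)\ge\frac{\log3}8\cdot\frac{12}{17}\,N>\frac N8 .\qedhere
\]
\end{proof}

The case $m=0$ recovers the obstruction of Ref.~\cite{osorio}, and proves that its list of exceptions is complete for every $N$. For individual parameters Eq.~\eqref{eq:private} is stronger. If Conway's graph $(99,14,1,2)$ exists, then $t=2$ and $r=8$ give $2^m\ge6435^2$, that is, $m\ge26$.

\section{Primitive graphs: a stronger bound that survives symmetry breaking}
\label{sec:primitive}

\subsection{Statement and fixed frames}

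Private neighbors contribute at most one bit per vertex. In a dense graph a vertex can contribute order $\log N$ bits, because it can distinguish the two members of that many pairs while still sharing its vector $\phi$ with many other vertices. Write $\rho=k/N$, and let $h(\rho)=-\rho\log\rho-(1-\rho)\log(1-\rho)$.

\begin{theorem}\label{thm:primitive}
Fix $\ell\ge1$ and consider $\ell$-cell encodings of primitive parameter sets.
\begin{enumerate}
\item[(a)] Along any sequence with $N\to\infty$ and $k=N^{1-o(1)}$,
\begin{equation}
m\ \ge\ (1-o(1))\,\frac{\rho(1-\rho)}{h(\rho)}\,N\log N .
\end{equation}
\item[(b)] There are $\gamma>0$ and $N_0$, depending only on $\ell$, such that $m\ge\gamma N\log N/\log(N/k)$ whenever $N\ge N_0$.
\end{enumerate}
\end{theorem}

For Paley graphs, and for all other conference graphs, $\rho\to1/2$ and the constant in (a) is $1/4$.

A \emph{frame} prescribes the values of some edge variables. An exact encoding of a frame is a quadratic in the free and auxiliary variables whose minimizers project onto the completions of the frame that lie in $S$.

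\begin{corollary}\label{cor:frames}
Theorem~\ref{thm:primitive} holds for exact encodings of frames whose prescribed entries lie in a bounded number of rows of $A$. In particular, the three-row canonical frames of Ref.~\cite{osorio} have auxiliary-free exact encodings for only finitely many primitive parameter sets.
\end{corollary}

\begin{proof}
Restore the prescribed variables, with linear penalties that enforce their values, and let $G$ be a valid completion. If $q$ rows are involved, make their vertices singleton cells and partition the other vertices by their adjacency to these $q$. Relabelings that preserve the cells leave the $q$ rows unchanged. We obtain an $\ell$-cell encoding with $\ell=q+2^q$.
\end{proof}

\subsection{Dense graphs}

We choose the pairs from a random sample. Separating the vertices of an SRG by their adjacency to a random set goes back to Babai \cite{babai}. Here the sample must stop just short of separating them.

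\begin{proof}[Proof of Theorem~\ref{thm:primitive}(a)]
\emph{Step 1: common neighbors.}
Let $\theta$ be a nontrivial eigenvalue of $G$, with multiplicity $g$. The absolute bound for primitive SRGs states that $N\le g(g+3)/2$ \cite{dgs,bh}, so $g\ge\sqrt{N/2}$. Since $g\theta^2\le\operatorname{tr}A^2=Nk$, we get $|\theta|\le N^{3/4}$. The two nontrivial eigenvalues have opposite signs and sum to $\lambda-\mu$, so $|\lambda-\mu|\le N^{3/4}$. Moreover, $k\lambda+(N-1-k)\mu=k(k-1)$ implies $\min(\lambda,\mu)\le\rho^2N$. Hence, for $u\ne v$,
\begin{equation}\label{eq:codeg}
c_{u,v}\le(1+\eta)\rho^2N,\qquad \eta=\rho^{-2}N^{-1/4}=N^{-1/4+o(1)} .
\end{equation}

\emph{Step 2: a sample with small pattern classes.}
Fix $0<\epsilon<1$ and set
\[
n=\Big\lfloor\frac{(1-\epsilon)\log N}{h(\rho)}\Big\rfloor,\qquad L=n\rho .
\]
From $\rho\le h(\rho)\le\rho\log(e/\rho)$ and $\rho=N^{-o(1)}$ we obtain $n=N^{o(1)}$ and $L\to\infty$. In particular $(1+\eta)^n\le2$ for large $N$.

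Sample $n$ vertices independently and uniformly. The \emph{pattern} of $v\in V$ is its adjacency vector to the sample. Let $d(v)$ be its number of ones, and let $\nu(v)$ count the vertices with the same pattern. For fixed $v$ the bits are independent with mean $\rho$, so the observed pattern has probability
\[
\pi(v)=\rho^{d(v)}(1-\rho)^{n-d(v)} .
\]

Conditioned on the pattern of $v$, the sampled vertices remain independent. By Eq.~\eqref{eq:codeg} and $\rho\le1/2$, a vertex $u\ne v$ matches a one, respectively a zero, with probability
\[
\frac{c_{u,v}}k\le(1+\eta)\rho,\qquad
\frac{N-2k+c_{u,v}}{N-k}\le(1+\eta)(1-\rho).
\]
The conditional expectation of $\nu(v)$ is therefore at most $1+2N\pi(v)$. If $d(v)\le(1+\epsilon)L$, then
\[
\log\frac1{\pi(v)}\le nh(\rho)+\epsilon L\log\frac{1-\rho}{\rho}\le(1+\epsilon)\,nh(\rho)\le\log N,
\]
and that expectation is at most $3N\pi(v)$.

Call $v$ \emph{good} if
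\begin{equation}\label{eq:good}
d(v)\le(1+\epsilon)L\quad\text{and}\quad\nu(v)\le LN\pi(v),
\end{equation}
and \emph{bad} otherwise. By the inequalities of Chebyshev and Markov, $v$ is bad with probability at most $1/(\epsilon^2L)+3/L=o(1)$. As $\mathbb E\,d(v)^2\le L^2+L$, the Cauchy--Schwarz inequality gives $\mathbb E\sum_{v\ \rm bad}d(v)=o(NL)$. The sample has a repetition with probability at most $n^2/N=o(1)$. We can thus fix a sample of $n$ distinct vertices with
\begin{equation}\label{eq:bad}
\sum_{v\ \rm bad}d(v)=o(NL).
\end{equation}

\emph{Step 3: large type classes.}
Pair the sampled vertices arbitrarily within cells, leaving at most $\ell$ unpaired. This defines $t,B,W,\phi$ and $\delta$. Let $w(v)\le d(v)$ count the indices $j$ with $\phi_j(v)=1$. By Eq.~\eqref{eq:codeg},
\begin{equation}\label{eq:w}
\sum_{v\in V}w(v)=\sum_j2(k-c_{a_j,b_j})\ge(1-o(1))(1-\rho)NL .
\end{equation}

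The \emph{type} of $v$ consists of its cell, the vector $\phi(v)$, and its adjacency to the unpaired sampled vertices. Exactly $2^{w(v)}$ strings in $\{0,1\}^n$ are consistent with the last two items, and each has probability $\pi(v)$. So $2^{w(v)}\pi(v)$ depends only on the type, and its sum over the types is at most $\ell$.

For $v\in W$ let $\tau(v)$ count the vertices of $W$ of the same type. Summing over types shows that at most $\ell N/L$ vertices of $W$ violate
\begin{equation}\label{eq:type}
\tau(v)\ge2^{w(v)}\pi(v)N/L .
\end{equation}
Let $U$ be the set of good vertices of $W$ that satisfy Eq.~\eqref{eq:type}. In Eq.~\eqref{eq:w}, the bad vertices contribute $o(NL)$ by Eq.~\eqref{eq:bad}, the good vertices of $W\setminus U$ contribute at most $2\ell N$, and $B$ contributes at most $n^2$. Consequently
\begin{equation}\label{eq:U}
\sum_{v\in U}w(v)\ge(1-o(1))(1-\rho)NL .
\end{equation}

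\emph{Step 4: counting Gram matrices.}
Every type-preserving permutation $\sigma$ of $W$ is admissible. The number $K$ of distinct functions $\delta\circ\sigma$ obtained in this way is a product of multinomial coefficients, one for each type. Let $\nu'(v)\le\min(\nu(v),\tau(v))$ count the vertices of $W$ with the same type and the same pattern as $v$. Within a type, the pattern and $\delta$ determine each other. From $(j/e)^j\le j!\le j^j$ we obtain
\[
\log K\ge\sum_{v\in W}\log\frac{\tau(v)}{\nu'(v)}-N\log e .
\]
Every summand is nonnegative. For $v\in U$ it is at least $w(v)-2\log L$, by Eqs.~\eqref{eq:good} and \eqref{eq:type}. Equation~\eqref{eq:U} now gives $\log K\ge(1-o(1))(1-\rho)NL$.

A Gram matrix determines all linear relations among its vectors. A function $W\to\{0,\pm1\}^t$ with a given Gram matrix is thus determined by its values on a fixed set of at most $t$ vertices, and there are at most $3^{t^2}$ such functions. Since $t^2=o(N)$, Lemma~\ref{lem:gram} yields
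\[
m\ge\log K-t^2\log3\ge(1-\epsilon-o(1))\frac{\rho(1-\rho)}{h(\rho)}N\log N .
\]
As $\epsilon$ was arbitrary, (a) follows.
\end{proof}

\subsection{All densities}

\begin{proof}[Proof of Theorem~\ref{thm:primitive}(b)]
Otherwise there is a sequence with $N\to\infty$ along which $m\log(N/k)/(N\log N)\to0$. Pass to a subsequence on which $\log(N/k)/\log N$ converges.

If the limit is zero, then (a) applies. Since $h(\rho)\le3\rho\log(1/\rho)$, it gives $m\ge(1/6-o(1))N\log N/\log(N/k)$, a contradiction.

If the limit is positive, then $m=o(N)$ and $k>s\to\infty$. Take an independent set of size $n=\lfloor s/2\rfloor$. By Eq.~\eqref{eq:indep}, each member has at least $k/2$ neighbors adjacent to no other member. Some cell contains $r=\lceil k/(2\ell)\rceil$ of them. Classify the members by that cell and by their own cell, and pair them within these $\ell^2$ classes. This gives $t\ge(n-\ell^2)/2$ pairs to which Corollary~\ref{cor:private} applies. Hence $m\ge t(r-1)\ge(1-o(1))N/(8\ell)$, again a contradiction.
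\end{proof}

\section{Invariant edge couplings force an almost quadratic count}
\label{sec:invariant}

Say that $f$ has \emph{invariant edge couplings} if the sum of its terms containing two edge variables is unchanged by every relabeling. Linear terms, and all terms containing an auxiliary variable, remain arbitrary. The full Hamiltonian of Ref.~\cite{osorio}, before rows are fixed, is of this kind.

We use two standard tools. Forster's theorem \cite{forster} states that $n\ge d$ vectors in $\mathbb R^d$, any $d$ of which are independent, can be transformed by an invertible linear map and positive rescalings into unit vectors $p_e$ with $\sum_ep_ep_e^T=(n/d)I$. Bonami's inequality states that a polynomial $Z$ of degree two in independent uniform signs satisfies $\|Z\|_q\le(q-1)\|Z\|_2$ for $q\ge2$ \cite[Theorem 9.21]{odonnell}.

\begin{theorem}\label{thm:invariant}
Every exact encoding with invariant edge couplings satisfies
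\begin{equation}
m+1\ \ge\ \frac{k^2-8N}{256\log^2N}.
\end{equation}
\end{theorem}

\begin{proof}
We may assume $k^2>8N$. Fix $G\in S$ and choose $t=\lfloor N/2\rfloor$ disjoint pairs $\{a_i,b_i\}$ at random. Call two pairs \emph{crossed} if the edges between them form a perfect matching. By Eq.~\eqref{eq:mean} and convexity, two given pairs are crossed with probability
\[
\frac{2\sum_{a\neq b}r_{a,b}^2}{N(N-1)(N-2)(N-3)}\ge\frac{k^2}{2(N-2)(N-3)} .
\]
Since $\binom t2\ge(N-1)(N-3)/8$, some choice has at least $k^2/16$ crossings. Discard each crossing in which one of the pairs has no other crossing. The remaining set $E$ has size $n\ge(k^2-8N)/16$.

To \emph{switch} $ij\in E$ is to replace the matching between pairs $i$ and $j$ by the other one. The result is $k$-regular, but it is not in $S$. Indeed, another crossing of pair $i$ supplies a vertex $v$, outside both pairs, adjacent to exactly one of $a_i,b_i$. The switch changes $c_{v,a_j}$ and leaves $x_{v,a_j}$ unchanged.

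Invariant quadratics are constant on $k$-regular graphs \cite[Lemma 1]{osorio}. Switching $ij$ in $G$ at fixed $y$ therefore changes $f$ by $p_{ij}\cdot(1,y)$, for some $p_{ij}\in\mathbb R^d$ with $d=m+1$. For $\xi\in\{\pm1\}^t$, let $G_\xi\in S$ arise by exchanging $a_i$ and $b_i$ whenever $\xi_i=-1$. In $G_\xi$ the switch again leaves $S$, and the change in $f$ is multiplied by $\chi_{ij}=\xi_i\xi_j$. Taking for $y$ a witness of $G_\xi$, we find for every $\xi$ a vector $\psi$ with
\begin{equation}\label{eq:sign}
\chi_e\,(p_e\cdot\psi)>0\qquad\text{for all }e\in E .
\end{equation}

The theorem is immediate if $n\le d$ or $n<4$. Otherwise, as these finitely many inequalities are strict, we may perturb the $p_e$ into general position. We may then assume that they are in the position given by Forster's theorem. Put
\[
Z_e=\frac dn\sum_{e'\in E}\chi_{e'}\,(p_{e'}\cdot p_e),
\qquad\text{so that}\qquad\sum_e(\chi_e-Z_e)\,p_e=0 .
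\]
If all $|Z_e|<1$, the inner product of the last sum with $\psi$ would be positive by Eq.~\eqref{eq:sign}. Hence $\max_e|Z_e|\ge1$ for every $\xi$.

For uniform $\xi$ the $\chi_e$ are orthonormal, so $\|Z_e\|_2^2=d/n$. Bonami's inequality with $q=\log n$ gives
\[
1\le\Big(\sum_e\mathbb E|Z_e|^q\Big)^{1/q}\le2q\sqrt{d/n}.
\]
Therefore $d\ge n/(4\log^2n)\ge n/(16\log^2N)$.
\end{proof}

Together with Theorem~\ref{thm:linear}, which covers the range $k^2\le16N$, this gives $m=\Omega(k^2/\log^2N)$ for such encodings in every non-degenerate case.

\section{Exact encodings with fewer auxiliary variables}
\label{sec:upper}

The constructions rest on the standard translation of circuits into penalties, for which see, e.g., Ref.~\cite{fiorini}. Rosenberg's polynomial $3y+ab-2ay-2by$ is nonnegative on bits and vanishes exactly when $y=ab$ \cite{rosenberg}. Replacing $y$ by $1-y$ enforces a NAND gate. Summing these penalties over a circuit, and adding one minus the output bit, gives a nonnegative quadratic with one new variable per gate whose zeros are the accepting computations. Part (b) below uses sorting networks, as do the permutation penalties of Ref.~\cite{friedl}.

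\begin{theorem}\label{thm:upper}
Every parameter set has exact encodings, constructed from the parameters alone, with
\begin{enumerate}
\item[(a)] $m\le N^{\omega+o(1)}$ and no couplings between edge variables;
\item[(b)] $m=O(Nk^2\log^2N)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $P$ be a prime with $N<P\le2N$. An arithmetic operation modulo $P$ costs $O(\log^2N)$ gates.

(a) Copy each edge variable $x$ to an auxiliary variable $y$ by the penalty $(x-y)^2$. For each $\epsilon>0$ there is a fixed bilinear algorithm with rational coefficients whose recursive use multiplies $N\times N$ matrices in $O(N^{\omega+\epsilon})$ operations \cite[Chapter 15]{bcs}. For large $N$ its denominators are invertible modulo $P$. Apply it to the copies to compute $A^2$ modulo $P$. The entries of $A^2$ are smaller than $P$, so the circuit can then test Eq.~\eqref{eq:srg}.

(b) For each vertex $v$ introduce $k$ numbers $n_{v,1},\dots,n_{v,k}$ in binary. A circuit checks that they are smaller than $N$ and computes $R_{v,j}=\sum_in_{v,i}^j\bmod P$ for $1\le j\le k$. This takes $O(Nk^2\log^2N)$ gates. Add $H_{\rm gen}$ and the penalties
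\[
\Big(\sum_u(u^j\bmod P)\,x_{v,u}-R_{v,j}-P\,Q_{v,j}\Big)^2,
\]
where each $Q_{v,j}$ is a free number of $\lceil\log N\rceil$ bits. These terms can vanish exactly when $v$ has $k$ neighbors and their first $k$ power sums agree modulo $P$ with those of the $n_{v,i}$. By Newton's identities, since $k<P$, this means that the $n_{v,i}$ list the neighbors of $v$.

Now form two lists of ordered pairs. The first contains $(n_{v,i},n_{v,i'})$ for all $v$ and $i\ne i'$, and $\mu$ copies of every $(v,n_{v,i})$. The second contains $\lambda$ copies of every $(v,n_{v,i})$, and $\mu$ copies of every ordered pair of distinct vertices. The multiplicities of $(u,v)$ are $c_{u,v}+\mu x_{u,v}$ and $\lambda x_{u,v}+\mu$, respectively. So the lists agree as multisets exactly when $x\in S$. By Eq.~\eqref{eq:param}, both have the same length $M=O(Nk^2)$. The circuit sorts them with $O(M\log M)$ comparators \cite{aks}, each of $O(\log N)$ gates, and compares the results.
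\end{proof}

One has $\omega<2.372$ \cite{alman}, and the bound $\omega\le9/4$ of the recent preprints \cite{openai,li} turns (a) into $N^{9/4+o(1)}$. For disjoint triangles, (b) gives $O(N\log^2N)$, so Theorem~\ref{thm:linear} is optimal, as a bound in $N$ alone, up to a factor $O(\log^2N)$.

Theorem~\ref{thm:invariant} is optimal up to the same factor. For two disjoint cliques of size $N/2$, a circuit of $O(N^2)$ gates on copied inputs checks that vertex $0$ has degree $N/2-1$, and that two vertices are adjacent exactly when both or neither lie in its closed neighborhood.

\section{Discussion and Conclusions}
\label{sec:discussion}

The cost of an exact QUBO for strongly regular graphs jumps from zero, on the three degenerate families, to at least $N/8$ everywhere else. On dense primitive graphs it is at least of order $N\log N$, and fixing a few rows does not change this.

We have not determined the optimal count for primitive graphs. For Paley parameters it lies between $(1/4-o(1))N\log N$ and $N^{\omega+o(1)}$. With invariant edge couplings the lower end rises to $N^{2-o(1)}$, and the main open question is whether that hypothesis can be dropped. Lemma~\ref{lem:recombine} alone cannot give more than $\log|S|$. It is also open whether $\Omega(N\log N)$ holds for sparse primitive graphs. Finally, the constructions of Sec.~\ref{sec:upper} have large constants, and we claim no saving at sizes such as $N=99$.

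\appendix

\section{The least degree of an auxiliary-free encoding}
\label{app:degree}

Reference~\cite{osorio} rules out invariant cubic penalties for the Petersen graph and for Paley$(9)$. We settle all parameter sets.

\begin{theorem}
Outside the degenerate families, the least degree of a polynomial in the edge variables whose minimizers are exactly $S$ is three for imprimitive parameters and four for primitive parameters.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:linear} excludes degree at most two. Disjoint cliques are encoded by $H_{\rm gen}$ plus the number of induced two-edge paths, which is cubic. The squared residuals of Eq.~\eqref{eq:srg} always give degree four. It remains to exclude cubics for primitive parameters, where $3\le k\le(N-1)/2$.

As in Ref.~\cite{osorio}, averaging over relabelings preserves the minimizers and yields a combination of counts of subgraphs with at most three edges. On $k$-regular graphs each count is an affine function of the number $T$ of triangles. Indeed, the counts of stars and of subgraphs with at most two edges are constant, and there are $\frac12Nk(k-1)^2-3T$ three-edge paths. Counting two-edge paths with one further edge, and then all triples of edges, determines the two remaining counts. On $S$ we have $T=T_0=Nk\lambda/6$. It thus suffices to find $k$-regular graphs outside $S$ with $T\le T_0$ and with $T\ge T_0$.

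Suppose $\lambda=0$. One triangle-free graph outside $S$ is then enough. For even $N$, take a $k$-regular bipartite graph, which is never a primitive SRG. For odd $N$ the degree $k$ is even. By primitivity some vertex is adjacent to neither end of some edge, whence $2\mu\le k$, and $N\ge3k-1$ by Eq.~\eqref{eq:param}. Take the circulant on $\mathbb Z_N$ with differences $(N-k+1)/2,\dots,(N+k-1)/2$. These lie strictly between $N/3$ and $2N/3$, so it has no triangle. It is outside $S$ because $c_{0,1}=k-1>\mu$.

Suppose $\lambda\ge1$. For even $N$, a bipartite graph has $T<T_0$. For odd $N$, take a $k$-regular bipartite graph on $N-1$ vertices, delete $k/2$ disjoint edges, and join a new vertex to their ends. This gives $T\le k^2/4<T_0$.

For the other direction, consider an induced path $u,v,w$ in $G\in S$. Among the other $k-2$ neighbors of $v$, each of $u$ and $w$ has $\lambda$ neighbors, of which at most $\mu-1$ are shared. So $2\lambda\le k+\mu-3$. With Eq.~\eqref{eq:param} this gives $3\lambda\le2k-4$, with equality only if $N=2k+1$. Take the circulant with differences $\pm1,\dots,\pm\lfloor k/2\rfloor$, together with $N/2$ if $k$ is odd. It has $T\ge N\binom{\lfloor k/2\rfloor}2$.

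For even $k$ this gives $T\ge Nk(k-2)/8>Nk(k-2)/9\ge T_0$. For odd $k$, both $N$ and $\lambda$ are even, the latter because neighborhoods are $\lambda$-regular. Hence $3\lambda\le2k-6$ and $k\ge7$. Now $T\ge N(k-1)(k-3)/8$, which is at least $Nk(k-3)/9\ge T_0$ for $k\ge9$. For $k=7$ we have $\lambda=2$ and $T\ge3N>T_0$. This circulant is outside $S$ because the edge $\{0,1\}$ lies in at least $k-3>\lambda$ triangles.
\end{proof}

\end{document}
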